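\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbf R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\Law}{\mathcal L}

\begin{document}

\title{Finite Memory of the Optimal Filter for Ergodic Elliptic Particle Systems with Degenerate Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-time behaviour of the optimal filter for finitely many interacting particles whose sensors share their noise. More generally, we treat an ergodic continuous Markov signal observed without noise through a continuous function. We assume that, on one open set of positive invariant measure, the signal is a smooth elliptic diffusion and the observation function is smooth. We prove that the filter forgets the remote past except for one uniformly distributed label with finitely many values. The filter is stable if and only if no two priors give the same law of the observations and filters that stay mutually singular. If the signal is geometrically ergodic, stability is automatically exponential. We compute the number of labels for several particle systems.
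\end{abstract}

\section{Introduction}

Stochastic differential equations with interaction, due to Dorogovtsev \cite{Dor}, describe particles whose coefficients depend on the mass distribution $\mu_t$ of the whole system. Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} considered the linear model
\begin{align*}
dx(u,t)&=\big(A(t)x(u,t)+B(t)\bar x_t\big)dt+\sigma(u,t)dW(t),\\
dy(u,t)&=\big(C(t)x(u,t)+D(t)\bar x_t\big)dt+\gamma(u,t)dV(t),
\end{align*}
where $\bar x_t$ is the mean of $\mu_t$. They derived necessary conditions for the best gain in a class of linear filters on a finite interval.

In this model one Brownian motion $V$ drives all the sensors. When there are more outputs than components of $V$, some combinations of the outputs carry no noise. This raises a basic question about the true optimal filter, that is, the conditional distribution of the particles. Does it forget a wrong prior when the observation noise is degenerate?

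The question goes back to Blackwell \cite{Bla} and Kunita \cite{Kun71}. Kunita's argument for ergodic signals exchanges an intersection and a supremum of $\sigma$-fields. This exchange is not valid in general \cite{vW}, and Baxendale, Chigansky and Liptser \cite{BCL} exhibited the gap with a noise-free example related to that of Kaijser \cite{Kai}. For nondegenerate observations, stability was proved by van Handel \cite{vH1} and by Tong and van Handel \cite{TvH}. For degenerate observations, Chigansky and van Handel \cite{CvH} solved Blackwell's problem on finite and countable state spaces. The difficulty for noise-free observations of continuous signals is discussed in \cite[Remarks 2.10 and 4.5]{vH2}. Filtering equations for such observations are known under structural assumptions, such as rank conditions or a projectible symbol \cite{JL,CKX,ELL}. We know of no necessary and sufficient condition for stability that covers diffusions.

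We give such a condition, and we describe exactly what the filter retains when it fails. Let $X$ be a continuous Markov process, ergodic in total variation, and let $Y_t=h(X_t)$ with $h$ continuous. Suppose that on one open set of positive invariant measure $X$ is a smooth elliptic diffusion and $h$ is smooth. No condition is placed on the rank of $h$. We prove the following.
\begin{enumerate}
\item The defect in Kunita's exchange is finite. In the stationary regime,
\[
\bigcap_{s\le0}\sigma(X_u,\,u\le s;\ Y_u,\,u\le0)=\sigma(Y_u,\,u\le0)\vee\sigma(\xi),
\]
where $\xi$ is uniform on a finite set $\{1,\dots,\kappa\}$ and independent of $Y$ (Theorem \ref{memory}).
\item Stability of the filter and uniqueness of its invariant measure are each equivalent to $\kappa=1$. They fail exactly when two priors give the same law of $Y$ and filters that stay mutually singular (Theorem \ref{criterion}).
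\item If $X$ is also geometrically ergodic, a stable filter is exponentially stable (Theorem \ref{rate}).
\end{enumerate}
The results apply to finitely many particles with time-independent smooth coefficients, nondegenerate signal noise, dissipative drift and arbitrary constant matrices $\gamma(u)$. They do not cover a continuum of particles. The first result can fail for a signal that is nowhere elliptic (Example \ref{hypo}).

The main step is to show that, given the observations, the joint law of two distant states is almost absolutely continuous with respect to the product of its marginals. Several tools come from earlier work. The extraction of hidden coordinates from quadratic variations is used in \cite{JL,CKX}, and the local geometry is that of \cite{ELL}. Merging of opinions \cite{BD} was applied to filter stability in \cite{vH3}, and exterior products were used for rates in \cite{AZ}. The integer $\kappa$ is analogous to the class degree of a factor code \cite{AQ}.

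Section 2 describes the dynamics and states the problem. Section 3 turns it into a problem about $\sigma$-fields. Section 4 contains the theorems and examples.

\section{Dynamics and stability problem}

Take labels $u_1,\dots,u_N$ with masses $p_i>0$, $\sum p_i=1$. Consider particles in $\R^n$, or in a flat torus, together with their sensors:
\begin{equation}\label{model}
\left\{\begin{array}{l}
dx(u_i,t)=a(x(u_i,t),\mu_t)dt+\sigma(u_i)dW(t),\qquad \mu_t=\sum_jp_j\delta_{x(u_j,t)},\\[2pt]
dy(u_i,t)=c(x(u_i,t),\mu_t)dt+\gamma(u_i)dV(t).
\end{array}\right.
\end{equation}
Here $W$ and $V$ are independent standard Brownian motions, and the initial positions are random. Stacking the equations gives
\[
d\mathbf x=\mathbf a(\mathbf x)dt+\boldsymbol\sigma dW,\qquad d\mathbf y=\mathbf c(\mathbf x)dt+\boldsymbol\gamma dV.
\]
After discarding the components of $V$ in the kernel of $\boldsymbol\gamma$, we may assume that $\boldsymbol\gamma$ is injective. Let $\boldsymbol\gamma^+$ be its pseudoinverse and let $\Pi$ be the orthogonal projection onto the complement of its range. Then $\Pi\mathbf c(\mathbf x_t)$ is the time derivative of $\Pi\mathbf y_t$, and $Z=\boldsymbol\gamma^+\mathbf y$ satisfies $dZ=\boldsymbol\gamma^+\mathbf c(\mathbf x)dt+dV$. Observing the increments of $\mathbf y$ is therefore the same as observing $h(X)$ without noise, where $Z_0$ is known and
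\begin{equation}\label{reduction}
X=(\mathbf x,\ Z\bmod 2\pi),\qquad h(X)=(\Pi\mathbf c(\mathbf x),\ \cos Z,\ \sin Z).
\end{equation}
The last two functions act componentwise.

From now on, $X$ is any time-homogeneous Markov process with continuous paths in a Polish space $S$. It has a Borel family of laws $\Prob_x$ and transition kernels $P_t$. The observation is $Y_t=h(X_t)$, with $h:S\to\R^l$ continuous.

A prior is a probability measure $\alpha$ on $S$. We write $\Prob_\alpha$ for the law of $X$ and $\Prob^Y_\alpha$ for the law of $Y$ on $[0,\infty)$. The optimal filter is
\[
\pi_t^\alpha=\Prob_\alpha(X_t\in\cdot\mid Y_s,\ 0\le s\le t).
\]
We take a version that is jointly measurable in $\alpha$ and the observed path. The norm $\|\cdot\|$ is total variation, normalized so that mutually singular probability measures are at distance $2$.

\begin{definition}
The filter is \emph{stable} if $\E_\alpha\|\pi_t^\alpha-\pi_t^\beta\|\to0$ as $t\to\infty$ whenever $\alpha\ll\beta$. Two priors $\alpha,\beta$ are \emph{twins} if $\Prob_\alpha^Y=\Prob_\beta^Y$ and $\pi_t^\alpha\perp\pi_t^\beta$ a.s.\ for every $t>0$.
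\end{definition}

Given the first condition on twins, the second says that the two laws of $(Y_{[0,t]},X_t)$ are mutually singular. It is enough to check this for integer $t$, because the laws at a later time are images of those at an earlier time under one Markov kernel.

\section{Reformulation of the stability problem in terms of $\sigma$-fields}

We use the following assumptions. The third is needed only for the rate. For a function $\Psi\ge1$ and a signed measure $\nu$, put $\|\nu\|_\Psi=\int\Psi\,d|\nu|$.
\begin{enumerate}
\item[(A1)] There is an invariant probability measure $m$, and $\|P_t(x,\cdot)-m\|\to0$ for every $x\in S$.
\item[(A2)] There is a connected open set $U\subset S$ with $m(U)>0$ that is a smooth finite-dimensional manifold. Until it leaves $U$, the process $X$ is a diffusion with a smooth elliptic generator $L$. The function $h$ is smooth on $U$.
\item[(A3)] There are a Borel function $\Psi\ge1$ with $m(\Psi)<\infty$ and constants $C_0,c_0>0$ such that $\|P_t(x,\cdot)-m\|_\Psi\le C_0\Psi(x)e^{-c_0t}$ for all $x$ and $t\ge0$.
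\end{enumerate}
For \eqref{reduction}, suppose that $\mathbf a,\mathbf c$ are smooth and that $\boldsymbol\sigma$ has full row rank. Suppose also that the particles move on a torus, or that $(\mathbf a(\mathbf x),\mathbf x)\le C-c|\mathbf x|^2$ with $c>0$. Then $X$ is elliptic everywhere, and all three assumptions hold by the Lyapunov criterion of \cite{DMT}, with $\Psi=1$ or $\Psi=1+|\mathbf x|^2$.

Let $\Prob$ be the law of the stationary process $(X_t)_{t\in\R}$. By (A1) it is mixing. For an interval $I$, let $\cX_I$ and $\cY_I$ be the completed $\sigma$-fields generated by $X$ and $Y$ on $I$. We abbreviate $\cX_t=\cX_{(-\infty,t]}$, $\cY_t=\cY_{(-\infty,t]}$ and $\cY_\infty=\cY_\R$. Writing $\Law(\cdot\mid\cdot)$ for a conditional law under $\Prob$, define
\[
\cT_t=\bigcap_{s\le t}(\cX_s\vee\cY_t),\qquad \pi_t=\Law(X_t\mid\cY_t),\qquad
\pi_t^*=\Law(X_t\mid\cT_t),
\]
\[
\pi_{s,t}=\Law(X_t\mid\cX_s\vee\cY_t)=\Law(X_t\mid X_s,\cY_{[s,t]}).
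\]
The last equality is the Markov property. Kunita's exchange is the identity $\cT_0=\cY_0$. We also put
\[
\theta(t)=\E\big\|\Law(X_t\mid X_0,\cY_{[0,t]})-\Law(X_t\mid\cY_{[0,t]})\big\|.
\]
This is the mean distance between $\Law((X_0,X_t)\mid\cY_{[0,t]})$ and the product of its marginals. In particular, $X_0$ and $X_t$ may be interchanged in the definition.

For an elliptic generator $L$, put $\Gamma(f,g)=L(fg)-fLg-gLf$. This equals $(\nabla f,\nabla g)$ for a Riemannian metric. We begin with a model situation.

\begin{lemma}\label{coupling}
Let $B\Subset B_1$ be open balls in $\R^r$, let $F$ be a compact connected manifold without boundary, and let $q:B_1\times F\to B_1$ be the projection. Consider a diffusion $X$ on $B_1\times F$ with a smooth elliptic generator $L$ for which each $\Gamma(q_i,q_j)$ depends only on $q$. Let $\Lambda_x$ be the law of $(q(X)_{[0,1]},X_1)$ started from $x$, restricted to the event that $q(X)$ stays in $B$ on $[0,1]$. If $q(x)=q(x')\in B$, then $\Lambda_x$ and $\Lambda_{x'}$ are equivalent.
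\end{lemma}

\begin{proof}
Put $G=(\Gamma(q_i,q_j))$ and $e_a=\sum_i(G^{-1/2})_{ai}\nabla q_i$. These fields are orthonormal and orthogonal to the fibres, and $e_aq$ depends only on $q$. Using a partition of unity, choose finitely many smooth fields $v_j$ tangent to the fibres with $\Gamma=\sum e_a\otimes e_a+\sum v_j\otimes v_j$. Then $L$ differs from $\frac12\sum e_a^2+\frac12\sum v_j^2$ by a smooth vector field.

Multiply all these fields by a function of $q$ that has compact support in $B_1$ and equals $1$ near $\bar B$. Let $\psi_t$ be the smooth stochastic flow of the Stratonovich equation in which they are driven by independent Brownian motions \cite{Kun90}. The path $q(\psi_t(x))$ depends on $x$ only through $q(x)$.

Choose a smooth curve $g:[0,1]\to\{q(x)\}\times F$ from $x'$ to $x$, and put $X'_t=\psi_t(g(t))$. Then
\[
X'_0=x',\qquad q(X'_t)=q(\psi_t(x)),\qquad X'_1=\psi_1(x).
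\]
By the It\^o--Wentzell formula, $X'$ solves the same equation with the additional drift $D\psi_t(g(t))\dot g(t)$. This drift is adapted and continuous, so it is a.s.\ square integrable on $[0,1]$.

Stop all processes when $q$ leaves $B$. By ellipticity and Girsanov's theorem, with localization, the law of $X'$ is absolutely continuous with respect to that of the $L$-diffusion from $x'$. Likewise, the law of $\psi_\cdot(x)$ is equivalent to that of the $L$-diffusion from $x$. Hence $\Lambda_x\ll\Lambda_{x'}$, and the converse follows by symmetry.
\end{proof}

We shall use an elementary fact. If a finite measure has a density $f$ with respect to some product measure, then it is absolutely continuous with respect to the product of its own marginals. Indeed, $f=0$ almost everywhere on the set where one of the two marginal densities vanishes.

Let $\cA$ be the smallest algebra of smooth functions on $U$ that contains the components of $h$ and is closed under $\Gamma$. It is generated by countably many iterated brackets. The \emph{rank} of a point $x$ is the dimension of $\{df(x):f\in\cA\}$.

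\begin{lemma}\label{domination}
Assume (A1) and (A2). Let $\varepsilon(t)$ be the expected mass of the singular part of $\Law((X_0,X_t)\mid\cY_{[0,t]})$ with respect to the product of its marginals. Then $\varepsilon(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Take a point of maximal rank $r$, and $q_1,\dots,q_r\in\cA$ with independent differentials there. Complete $q=(q_1,\dots,q_r)$ to local coordinates $(q,z)$. By maximality, $df$ is a combination of the $dq_i$ near this point, for every $f\in\cA$. So on a coordinate box every $f\in\cA$ is a function of $q$ alone. In particular this holds for $\Gamma(q_i,q_j)$, and $h=\bar h(q)$.

Choose a smaller box $U_0=B\times F_0$, where $B$ and $F_0$ are balls, and fix $z_0\in F_0$. Regard the range of $z$ as a subset of a torus $F$. For a cutoff $\chi(z)$ supported in the chart and equal to $1$ on $F_0$, the operator
\[
\chi L+(1-\chi)\Big(\tfrac12\sum_{i,j}\Gamma(q_i,q_j)\partial_{q_i}\partial_{q_j}+\tfrac12\Delta_z\Big)
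\]
satisfies the assumptions of Lemma \ref{coupling} and agrees with $L$ on $U_0$. Let $\Lambda_x$ be its measures.

For an integer $j$, let $E_j$ be the event that $X$ stays in $U_0$ on $[j,j+1]$. This event need not be observable. Ellipticity on the connected set $U$ gives $m(U_0)>0$ and $\Prob(E_0)>0$. By Lemma \ref{coupling},
\begin{equation}\label{dom}
\Prob_x\big(E_0,\ (q(X)_{[0,1]},X_1)\in\cdot\,\big)\le\Lambda_x\ll\Lambda_{(q(x),z_0)},\qquad x\in U_0.
\end{equation}
On $E_j$, the function $\Gamma(f,g)(X_t)$ is the time derivative of the quadratic covariation of $f(X)$ and $g(X)$. That covariation is an a.s.\ limit of Riemann sums along a subsequence. By induction on the number of brackets, there is a Borel map $\Theta$ with
\[
q(X)_{[j,j+1]}=\Theta(Y_{[j,j+1]})\qquad\text{a.s.\ on }E_j.
\]

Let $0\le j\le t-1$. Define a finite measure $\widetilde\Prob$ in three steps.
\begin{enumerate}
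\item Run $X$ on $[0,j]$ under $\Prob$, and keep the event $X_j\in U_0$.
\item Draw $(\eta,x')$ from $\Lambda_{(q(X_j),z_0)}$, and keep the event that $x'\in U_0$ and $\Theta(\bar h(\eta))=\eta$. Put $Y_{[j,j+1]}=\bar h(\eta)$, with the obvious time shift.
\item Run $X$ on $[j+1,t]$ from $x'$.
\end{enumerate}
By \eqref{dom}, the law of $(X_0,Y_{[0,t]},X_t)$ on $E_j$ is absolutely continuous with respect to its law under $\widetilde\Prob$.

Under $\widetilde\Prob$, the past $X_{[0,j]}$ and the future $(\eta,X_{[j+1,t]})$ are conditionally independent given $q(X_j)=\eta_0$. The path $Y_{[0,t]}$ determines $\eta_0$ through $\Theta$. The rest of its information consists of a function of the past and a function of the future. Hence $X_0$ and $X_t$ are conditionally independent given $Y_{[0,t]}$ under $\widetilde\Prob$.

It follows that $\Prob(E_j,\ (X_0,X_t)\in\cdot\mid\cY_{[0,t]})$ is a.s.\ absolutely continuous with respect to a product measure. By the elementary fact above, it gives no mass to the singular part. Therefore
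\[
\varepsilon(t)\le\Prob\Big(\bigcap_{0\le j\le t-1}E_j^c\Big),
\]
and this tends to zero by ergodicity.
\end{proof}

Theorems \ref{memory} and \ref{criterion} use (A2) only through Lemma \ref{domination}. That lemma upgrades martingale convergence to convergence in total variation.

\begin{lemma}\label{TV}
Assume (A1) and (A2). Then $\pi_0^*\ll\pi_0$ a.s., and as $s\to-\infty$,
\[
\E\|\pi_{s,0}-\pi_0^*\|\to0,\qquad \E\|\Law(X_0\mid\cY_{[s,0]})-\pi_0\|\to0.
\]
Similarly, $\Law(X_0\mid X_t,\cY_{[0,t]})$ and $\Law(X_0\mid\cY_{[0,t]})$ converge in mean total variation as $t\to\infty$.
\end{lemma}

\begin{proof}
Fix $u>0$ and put $\lambda=\Law(X_0\mid\cY_{[-u,0]})$. The Lebesgue decomposition gives $\pi_{-u,0}=f\lambda+\rho$, with $f(\omega,x)\ge0$ jointly measurable and $\E\|\rho\|=\varepsilon(u)$. Approximate $f$ within $1/u$ in $L^1(\Prob(d\omega)\lambda(\omega,dx))$ by a finite sum $\sum\zeta_i(\omega)\varphi_i(x)$ of products of bounded functions.

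Let $\cH$ be any $\sigma$-field with $\cY_{[-u,0]}\subset\cH\subset\cX_{-u}\vee\cY_0$. Then $\Law(X_0\mid\cH)=\E[\pi_{-u,0}\mid\cH]$, and $\lambda$ is $\cH$-measurable. Since conditional expectation contracts the mean total variation norm,
\[
\E\Big\|\Law(X_0\mid\cH)-\sum_i\E[\zeta_i\mid\cH]\,\varphi_i\lambda\Big\|\le\varepsilon(u)+1/u.
\]
Apply this along $\cX_s\vee\cY_0\downarrow\cT_0$, along $\cY_{[s,0]}\uparrow\cY_0$, and to the two limits. The finitely many coefficients $\E[\zeta_i\mid\cH]$ converge in $L^1$. So each upper limit in the statement is at most $2\varepsilon(u)+2/u$. Now let $u\to\infty$.

Next, $\pi_0^*=f^*\lambda+\rho^*$, where $f^*=\E[f\mid\cT_0]$ and $\rho^*\ge0$ has expected mass $\varepsilon(u)$. We have $\pi_0\ge\E[f^*\mid\cY_0]\lambda$, and $f^*$ vanishes almost everywhere on the set where $\E[f^*\mid\cY_0]$ does. Thus $f^*\lambda\ll\pi_0$. Letting $u\to\infty$ gives $\pi_0^*\ll\pi_0$.

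The Markov property and Lemma \ref{domination} are symmetric under time reversal, so the same proof gives the last assertion.
\end{proof}

We recall the theorem of Blackwell and Dubins \cite{BD}. Let $P\ll Q$ be probability measures on a standard Borel space whose $\sigma$-field is generated by an increasing sequence $\mathcal F_k$. Then $\|P(\cdot\mid\mathcal F_k)-Q(\cdot\mid\mathcal F_k)\|\to0$ $P$-a.s.

\begin{lemma}\label{prediction}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] For $s\le t$, we have $\Law(X_{[s,\infty)}\mid\cT_t)=\Law(X_{[s,\infty)}\mid\cT_s\vee\cY_t)$. In particular, $\pi_t^*$ is the filter started at time $s$ from the prior $\pi_s^*$.
\item[(b)] $\Prob^Y_{\pi_0^*}=\Prob^Y_{\pi_0}$ a.s. Equivalently, $\cT_0$ and $\cY_\infty$ are conditionally independent given $\cY_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u\le s$. The conditional law of $X_{[s,\infty)}$ is $\Prob_{\pi_{u,s}}$ given $\cX_u\vee\cY_s$, and it is $\Prob_{\pi_s^*}$ given $\cT_s$. For any two laws $P,Q$, conditioning on the same variable $y$ satisfies
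\[
\int\|P(\cdot\mid y)-Q(\cdot\mid y)\|\,P(dy)\le2\|P-Q\|.
\]
Taking $y=Y_{[s,t]}$, we get
\[
\E\big\|\Law(X_{[s,\infty)}\mid\cX_u\vee\cY_t)-\Law(X_{[s,\infty)}\mid\cT_s\vee\cY_t)\big\|\le2\E\|\pi_{u,s}-\pi_s^*\|.
\]
The right side tends to zero as $u\to-\infty$, by Lemma \ref{TV}. On each bounded test function, the first conditional law converges to $\Law(X_{[s,\infty)}\mid\cT_t)$. This proves (a).

(b) Condition on $\cT_0$. The future observations have law $\Prob^Y_{\pi_0^*}$, and $\Prob^Y_{\pi_0^*}\ll\Prob^Y_{\pi_0}$ by Lemma \ref{TV}. By (a), the filters at time $k$ started from these two priors are $\pi_k^*$ and $\pi_k$. The Blackwell--Dubins theorem gives $\|\Prob^Y_{\pi_k^*}-\Prob^Y_{\pi_k}\|\to0$ a.s. This sequence is stationary, so it is zero.
\end{proof}

\section{The memory of the optimal filter}

We can now identify everything that the filter fails to forget.

\begin{theorem}\label{memory}
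Assume (A1) and (A2). There are an integer $\kappa\ge1$ and a random variable $\xi$, uniform on $\{1,\dots,\kappa\}$ and independent of $\cY_\infty$, such that
\[
\cT_0=\cY_0\vee\sigma(\xi).
\]
The measures $\pi^i=\Law(X_0\mid\cY_0,\xi=i)$ are a.s.\ mutually singular and pairwise twins, and $\pi_0=\kappa^{-1}\sum_i\pi^i$. Moreover,
\[
\lim_{s\to-\infty}\E\|\pi_{s,0}-\pi^\xi\|=0,\qquad \lim_{t\to\infty}\theta(t)=2\Big(1-\frac1\kappa\Big).
\]
\end{theorem}

\begin{proof}
Put $\delta=\E\|\pi_0^*-\pi_0\|$. By Lemma \ref{TV}, $\delta<2$ and $\theta(t)\to\delta$.

Let $s\le0$. By Lemma \ref{prediction}(a), the laws of $X_{[s,\infty)}$ given $\cT_0$ and given $\cY_0$ are obtained from $\Prob_{\pi_s^*}$ and $\Prob_{\pi_s}$ by conditioning on $Y_{[s,0]}$. By Lemma \ref{prediction}(b), this variable has the same law under both measures. Therefore
\[
\E\big\|\Law(X_{[s,\infty)}\mid\cT_0)-\Law(X_{[s,\infty)}\mid\cY_0)\big\|
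=\E\|\Prob_{\pi_s^*}-\Prob_{\pi_s}\|=\E\|\pi_s^*-\pi_s\|=\delta.
\]
As $s\to-\infty$, the norm on the left increases to the norm on the whole path space. Hence
\begin{equation}\label{whole}
\E\|\Law(X\mid\cT_0)-\Law(X\mid\cY_0)\|=\delta.
\end{equation}

Since $L^2(\Prob)$ is separable, $\cT_0$ is generated up to null sets by a real Borel function $\zeta_0$ of the path. Let $\zeta_t$ be its time shift, and put
\[
w_t(\omega)=\Prob(\zeta_t=z\mid\cY_t)(\omega)\big|_{z=\zeta_t(\omega)}.
\]
The measure $\Law(X\mid\cT_0)(\omega)$ is carried by the set $\{\zeta_0=\zeta_0(\omega)\}$. When $w_0(\omega)>0$, it is the normalized restriction of $\Law(X\mid\cY_0)(\omega)$ to that set. The norm in \eqref{whole} is thus $2(1-w_0)$, and
\begin{equation}\label{weight}
\E w_0=1-\delta/2>0.
\end{equation}

For $t\ge0$ we have $\cT_0\subset\cT_t$, so $\zeta_0$ is a.s.\ a function of $\zeta_t$. Using Lemma \ref{prediction}(b),
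\[
w_t\le\Prob(\zeta_0=z\mid\cY_t)\big|_{z=\zeta_0}=w_0.
\]
But $w_t$ and $w_0$ have the same law, so they are equal a.s. By ergodicity $w_0$ is a constant, and this constant is positive by \eqref{weight}.

Consequently $\Law(\zeta_0\mid\cY_0)$ consists a.s.\ of finitely many atoms of equal mass $w_0$. Their number is $\kappa=1/w_0$. Let $\xi$ be the position of $\zeta_0$ among these atoms, listed in increasing order. Then $\cT_0=\cY_0\vee\sigma(\xi)$, and $\xi$ is uniform and independent of $\cY_0$. By Lemma \ref{prediction}(b), it is independent of $\cY_\infty$. Also $\pi_0^*=\pi^\xi$, and \eqref{weight} gives $\delta=2(1-1/\kappa)$. Both limits now follow from Lemma \ref{TV}.

The priors $\pi^i$ give the same law of $Y$, by Lemma \ref{prediction}(b). For $t\ge0$, let $\pi_t^i=\Law(X_t\mid\cY_t,\xi=i)$ be the filter started from $\pi^i$. Then $\pi_t=\kappa^{-1}\sum_i\pi_t^i$, and $\pi_t^*=\pi_t^\xi$ by Lemma \ref{prediction}(a). Hence
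\[
2\Big(1-\frac1\kappa\Big)=\E\|\pi_t^*-\pi_t\|=\frac1\kappa\sum_i\E\|\pi_t^i-\pi_t\|\le\frac1{\kappa^2}\sum_{i\ne j}\E\|\pi_t^i-\pi_t^j\|.
\]
The last sum has $\kappa(\kappa-1)$ terms, each at most $2$. So $\|\pi_t^i-\pi_t^j\|=2$ a.s.\ for $i\ne j$. Taking all integers $t\ge0$ completes the proof.
\end{proof}

We call $\kappa$ the \emph{memory} of the filter. To pass from the stationary process to arbitrary priors, we compare every filter with one that ignores the first half of the data. Let $\hat\pi_t$ be the filter with prior $m$ computed from $Y_{[t,2t]}$. For every prior $\alpha$,
\begin{equation}\label{burn}
\E_\alpha\|\pi_{2t}^\alpha-\hat\pi_t\|\le\theta(t)+2\|\alpha P_t-m\|.
\end{equation}
Indeed, let $\check\pi_t$ be the filter with prior $\delta_{X_t}$ computed from $Y_{[t,2t]}$. By the Markov property, $\pi_{2t}^\alpha=\E_\alpha[\check\pi_t\mid Y_{[0,2t]}]$. The left side of \eqref{burn} is therefore at most $\E_\alpha\|\check\pi_t-\hat\pi_t\|$. This expectation would equal $\theta(t)$ if $X_t$ had law $m$, and the integrand is bounded by $2$.

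The filter is itself a Markov process on the probability measures on $S$. Its transition kernel sends $\alpha$ to the law of $\pi_t^\alpha$ under $\Prob_\alpha$.

\begin{theorem}\label{criterion}
Under (A1) and (A2), the following statements are equivalent.
\begin{enumerate}
\item[(i)] The filter is stable.
\item[(ii)] $\E_\alpha\|\pi_t^\alpha-\pi_t^m\|\to0$ for every prior $\alpha=\varphi m$ with $\varphi$ positive, bounded and continuous.
\item[(iii)] There are no twins.
\item[(iv)] $\kappa=1$, that is, $\cT_0=\cY_0$.
\item[(v)] The filter has exactly one invariant probability measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose (iv) holds, so that $\theta(t)\to0$. By \eqref{burn} and (A1), $\|\pi_{2t}^\beta-\hat\pi_t\|\to0$ in $\Prob_\beta$-probability for every $\beta$. If $\alpha\ll\beta$, the same convergence holds in $\Prob_\alpha$-probability. Together with \eqref{burn} for $\alpha$, this gives (i). Clearly (i) implies (ii).

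If $\alpha,\beta$ are twins and $\nu=(\alpha+\beta)/2$, then $\pi_t^\nu=(\pi_t^\alpha+\pi_t^\beta)/2$. So $\|\pi_t^\alpha-\pi_t^\nu\|=1$ for all $t>0$, although $\alpha\ll\nu$. Thus (i) implies (iii). By Theorem \ref{memory}, (iii) implies (iv).

Suppose that $\kappa\ge2$. Let $\nu_1$ and $\nu_2$ be the limits of $\Law(X_0\mid X_t,\cY_{[0,t]})$ and $\Law(X_0\mid\cY_{[0,t]})$ from Lemma \ref{TV}. By the symmetry of $\theta$,
\[
\E\|\nu_1-\nu_2\|=\lim_{t\to\infty}\theta(t)>0.
\]
So $\E|\nu_1(\varphi)-\nu_2(\varphi)|>0$ for some bounded continuous $\varphi$. After an affine change we may assume that $\varphi>0$ and $m(\varphi)=1$. For $\alpha=\varphi m$, Bayes' formula gives
\[
\E_\alpha\|\pi_t^\alpha-\pi_t^m\|
=\E\big|\E[\varphi(X_0)\mid X_t,\cY_{[0,t]}]-\E[\varphi(X_0)\mid\cY_{[0,t]}]\big|.
\]
This has a positive limit. Thus (ii) implies (iv).

It remains to treat (v). The laws of $\pi_0$ and $\pi_0^*$ are both invariant, the second by Lemma \ref{prediction}(a). If $\kappa\ge2$, they are different: by the strict Jensen inequality, $\E[\pi_0^*(\varphi)^2]>\E[\pi_0(\varphi)^2]$ for some bounded continuous $\varphi$.

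Let $\kappa=1$ and fix $\alpha$. The law of $\hat\pi_t$ under $\Prob_\alpha$ is within $\|\alpha P_t-m\|$ of the law of $\Law(X_0\mid\cY_{[-t,0]})$. By Lemma \ref{TV} and \eqref{burn}, the law of $\pi_t^\alpha$ converges weakly to that of $\pi_0$. This holds for every $\alpha$, so the invariant measure is unique.
\end{proof}

The next result shows that, for geometrically ergodic signals, stability cannot be slow. Its proof uses no regularity of the model.

\begin{theorem}\label{rate}
Assume (A1), (A3) and $\theta(t)\to0$. Under (A2), the last condition is equivalent to each statement of Theorem \ref{criterion}. Then there are $C,c>0$ such that, for all priors with $\alpha\le K\beta$ and all $t\ge0$,
\[
\E_\alpha\|\pi_t^\alpha-\pi_t^\beta\|\le C\sqrt{K\,\alpha(\Psi)\beta(\Psi)}\;e^{-ct}.
\]
\end{theorem}

\begin{proof}
For signed measures with finite $\Psi$-norm, put $[\alpha,\beta]=\alpha\otimes\beta-\beta\otimes\alpha$. On $S\times S$ we use the weight $\Psi\otimes\Psi$ and keep the notation $\|\cdot\|_\Psi$. Thus $\|[\alpha,\beta]\|_\Psi\le2\|\alpha\|_\Psi\|\beta\|_\Psi$.

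Choose a measure $\lambda$ that dominates the laws of $Y_{[0,t]}$ started from $|\alpha|$ and $|\beta|$. Write the law of $(Y_{[0,t]},X_t)$ started from $\alpha$ as $\lambda(dy)\alpha_y(dx)$, and similarly for $\beta$. The measure $\alpha_y$ is the unnormalized filter, and it is linear in $\alpha$. Define
\[
D_t(\alpha,\beta)=\int\|[\alpha_y,\beta_y]\|_\Psi^{1/2}\lambda(dy),\qquad
d_t=\sup\{D_t(\alpha,\beta):\alpha,\beta\ge0,\ \alpha(\Psi)=\beta(\Psi)=1\}.
\]
By homogeneity, $D_t$ does not depend on $\lambda$. In each argument it is subadditive and homogeneous of degree $1/2$. By (A3), $P_t\Psi\le C_1\Psi$ for all $t$, with $C_1=C_0+m(\Psi)$. The Cauchy--Schwarz inequality then gives $d_t\le\sqrt2\,C_1$.

We first show that $\sqrt2\,d_t$ is submultiplicative. Let $\alpha,\beta\ge0$ with $\alpha(\Psi)=\beta(\Psi)=1$, and put $b=\|\beta-\alpha\|_\Psi$. Integrating the second variable of $[\alpha,\beta]$ against $\Psi$ shows that $b\le\|[\alpha,\beta]\|_\Psi$. Write $\beta-\alpha=\frac b2(\nu^+-\nu^-)$ with $\nu^\pm\ge0$ and $\nu^\pm(\Psi)=1$. Since $D_s(\alpha,\beta)=D_s(\alpha,\beta-\alpha)$,
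\[
D_s(\alpha,\beta)\le2(b/2)^{1/2}d_s\le\sqrt2\,d_s\|[\alpha,\beta]\|_\Psi^{1/2}.
\]
By homogeneity, the inequality between the two ends holds for all nonnegative $\alpha,\beta$. The Markov property gives $D_{t+s}(\alpha,\beta)=\int D_s(\alpha_y,\beta_y)\lambda(dy)$, where $y$ is the path on $[0,t]$. Therefore
\begin{equation}\label{submult}
d_{t+s}\le\sqrt2\,d_td_s.
\end{equation}

Next we show that $d_t\to0$. For $R>0$, let $\eta$ be the restriction of $\hat\pi_t$ to $\{\Psi\le R\}$. By \eqref{burn}, for every prior $\alpha$,
\[
\E_\alpha\|\pi_{2t}^\alpha-\eta\|_\Psi\le R\big(\theta(t)+2\|\alpha P_t-m\|\big)+m(\Psi\mathbf 1_{\Psi>R})+\|\alpha P_{2t}-m\|_\Psi.
\]
Given $\epsilon>0$, choose first $R$ and then $t$ large. By (A3), the right side is at most $\epsilon\,\alpha(\Psi)$ for all priors simultaneously.

For two priors, put $\Delta^\alpha=\pi_{2t}^\alpha-\eta$ and $\Delta^\beta=\pi_{2t}^\beta-\eta$. Then
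\[
[\pi_{2t}^\alpha,\pi_{2t}^\beta]=[\Delta^\alpha,\pi_{2t}^\beta]+[\pi_{2t}^\alpha,\Delta^\beta]-[\Delta^\alpha,\Delta^\beta].
\]
Let $p_\alpha,p_\beta$ be the densities of the two observation laws with respect to $\lambda$, so that $\alpha_y=p_\alpha\pi_{2t}^\alpha$. Take norms and square roots in the last identity, and integrate against $\sqrt{p_\alpha p_\beta}\,d\lambda$. The Cauchy--Schwarz inequality gives
\[
D_{2t}(\alpha,\beta)\le\sqrt2\,\big(2\sqrt{C_1\epsilon}+\epsilon\big)\sqrt{\alpha(\Psi)\beta(\Psi)}.
\]
Thus $d_t\to0$, and \eqref{submult} yields $d_t\le Ce^{-ct}$.

Finally, probability measures $\pi,\pi'$ satisfy
\[
\|\pi-\pi'\|\le\sqrt2\,\|\pi-\pi'\|^{1/2}\le\sqrt2\,\|[\pi,\pi']\|_\Psi^{1/2}.
\]
If $\alpha\le K\beta$, then $p_\alpha\le\sqrt{Kp_\alpha p_\beta}$. Hence $\E_\alpha\|\pi_t^\alpha-\pi_t^\beta\|\le\sqrt{2K}\,D_t(\alpha,\beta)$, which proves the theorem.
\end{proof}

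On a compact manifold, the memory can be bounded from one level set, without reference to the drift.

\begin{corollary}
Let $X$ be a smooth elliptic diffusion on a compact connected manifold $S$ without boundary, and let $h$ be smooth. Take $U=S$ and a point $x_0$ of maximal rank. Then
\[
F=\{x:\ f(x)=f(x_0)\text{ for all }f\in\cA\}
\]
is a compact submanifold, and $\kappa$ is at most the number of its components. In particular, if $F$ is connected, the filter is exponentially stable.
\end{corollary}

\begin{proof}
Assumptions (A1)--(A3) hold with $\Psi=1$. Choose $q$ at $x_0$ as in Lemma \ref{domination}. The function $\det(\Gamma(q_i,q_j))$ is built from elements of $\cA$, so it is constant and nonzero on $F$. Near each point of $F$, therefore, $q$ is a submersion and every $f\in\cA$ is a function of $q$. So $F$ is a compact submanifold, with components $F_1,\dots,F_k$. It has a tubular neighbourhood $B_1\times F$ in which $q$ is the projection. On each $B_1\times F_j$, all elements of $\cA$ are functions of $q$.

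By compactness, there is a smaller ball $B$ with the following property: any point at which all $f\in\cA$ take the same values as at a point of $B\times F$ lies in $B_1\times F$. The variables $f(X_0)$ are $\cY_0$-measurable, by the quadratic variation argument of Lemma \ref{domination}. Hence, on the event $X_0\in B\times F$, which has positive probability, $\pi_0$ is carried by $\{q(X_0)\}\times F$.

If $\kappa>k$, two of the twins $\pi^i$ charge the same set $\{q(X_0)\}\times F_j$. By Lemma \ref{coupling}, their laws of $(Y_{[0,1]},X_1)$ are not mutually singular. This contradicts Theorem \ref{memory}.
\end{proof}

\begin{example}
Consider \eqref{model} in $\R^n$ with the linear sensors of \cite{DHHL}, namely $c=Cx+D\bar x$, with constant coefficients. Let $\mathbf a$ be any smooth drift with $(\mathbf a(\mathbf x),\mathbf x)\le C'-c'|\mathbf x|^2$, $c'>0$, and let $\boldsymbol\sigma$ have full row rank. Then the filter is exponentially stable for all $C$, $D$ and $\gamma(u_i)$.

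Indeed, suppose that $\Prob_\alpha^Y=\Prob_\beta^Y$. We can couple initial points $X_0\sim\alpha$ and $X_0'\sim\beta$ with $h(X_0)=h(X_0')$. Their difference is $(v,0)$, with $v$ in the kernel of the linear map $\Pi\mathbf c$. On $[0,1]$, the path $X_t'=X_t+(1-t)(v,0)$ gives the same observation as $X$, and $X_1'=X_1$. By Girsanov's theorem, its law is absolutely continuous with respect to $\Prob_\beta$. So $\alpha$ and $\beta$ are not twins, and Theorems \ref{criterion} and \ref{rate} apply.
\end{example}

\begin{example}
Let $N\ge3$ particles on the circle $\R/2\pi\mathbf Z$ have independent signal noises and one common sensor noise:
\[
dx_i=a(x_i,\mu_t)dt+dw_i,\qquad dy_i=H(x_i)dt+dV.
\]
Here the drift is smooth and $H$ is real analytic and nonconstant. Let $G$ be the finite group of isometries of the circle that preserve $H$. We claim the following.
\begin{itemize}
\item If $G$ contains a reflection, then $\kappa=1$.
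\item Otherwise, $\kappa$ is the number of translations in $G^N$ that leave the vector field $\mathbf a$ invariant.
\end{itemize}

We first identify the observation. Put $H_i=H(x_i)$ and $\mathsf D=H'\partial_x$. The differences $H_i-H_j$ are observed exactly. For distinct $i,j,j'$,
\[
\Gamma(H_i-H_j,H_i-H_{j'})=\mathsf DH(x_i),\qquad \Gamma(f(x_i),H_i-H_j)=\mathsf Df(x_i).
\]
So all $\mathsf D^kH(x_i)$, $k\ge1$, are observed. Suppose that these values agree at two points $x,x'$, with $H'(x)\ne0$. By analyticity, the increment of $H$ along the gradient flow is the same function of time from both points. The speed of the flow is the square root of the derivative of this function, so it is also the same. Thus $H(x+v)-H(x)=H(x'\pm v)-H(x')$ for small $v$, and hence for all $v$. Averaging over $v$ gives $H(x)=H(x')$, so $x'\in Gx$. The observation therefore consists exactly of $Z$ and the paths $x_i\bmod G$.

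Suppose that $G$ contains a reflection. Then every element of $G$ is a product of at most two reflections in $G$. Two priors with the same observation law can be coupled with $x_i'=g_ix_i$, $g_i\in G$, and $Z'=Z$. Singularity of the laws of $(Y_{[0,t]},X_t)$ does not depend on the drift, by Girsanov's theorem, so we may set all drifts to zero. Keep $x_i'=g_ix_i$, and replace $g_i$ by $g_i\varrho$ when $x_i$ hits a fixed point of a chosen reflection $\varrho\in G$. After at most two such changes, $g_i$ is the identity. The two Brownian motions have the same observation and coalesce in finite time. So there are no twins.

Suppose that $G$ consists of rotations. Then $X_s$ and the observations determine the whole path, so $\cT_0=\cX_0$. Given $\cY_0$, the past of $X$ is known up to one translation in $G^N$. A translation that preserves $\mathbf a$ preserves $\Prob$. Any other translation sends $\Prob$ to a different ergodic law, which is singular to $\Prob$ on $\cX_0$. The conditional law is therefore uniform on an orbit of the stabilizer of $\mathbf a$, as claimed.

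For instance, take $H(x)=\cos kx+\sin2kx$, for which $G$ is the rotation group of order $k$. Take the Kuramoto drift $a(x,\mu)=J\int\sin(x'-x)\mu(dx')$. For $J=0$ we get $\kappa=k^N$. For $J\ne0$, only simultaneous rotations of all the particles preserve the drift, and $\kappa=k$. In particular, every positive integer occurs as a memory.
\end{example}

\begin{example}\label{hypo}
Ellipticity in (A2) cannot be replaced by H\"ormander's condition. On the three-dimensional torus, let
\[
dx_1=dw_1,\qquad dx_2=dw_2,\qquad dx_3=\sin x_1\,dw_2,
\]
and observe $(x_1,x_2)$. The driving fields are bracket generating, and (A1) and (A3) hold with Lebesgue measure as $m$. By translation invariance, $x_3(0)$ is uniform on the circle and independent of $\cY_\infty$. It is also $\cT_0$-measurable, since
\[
x_3(0)=x_3(s)+\int_s^0\sin x_1\,dx_2\qquad\text{for every }s<0.
\]
So $\cT_0$ is not generated by $\cY_0$ and a label with finitely many values.
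\end{example}

\end{document}
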